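# A short analysis of the augmented Lagrangian level set method, with a correction to its exact penalty theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the level set regularization method of Agnelli, De Cezaro and Leitão (2018 *Inverse Problems* **34** 125003) for operator equations whose solution takes two known values. Their main theorem asserts, for a continuous forward operator, that a sharp augmented Lagrangian admits an exact penalty representation and has no duality gap.

The first assertion is false in this generality: we give a counterexample that works for every regularization parameter and every noise level. We prove the assertion for locally Lipschitz operators by thresholding the level set function. No Hölder exponent below one suffices.

The second assertion is proved under the original assumptions, in a few lines, from one compactness lemma. The same lemma gives convergence and stability, both for exact multipliers (when they exist) and for a fixed positive penalty weight with zero multiplier.

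Keywords: ill-posed problems, piecewise constant level sets, sharp Lagrangian, exact penalty, coarea formula

## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded domain, and let $u$ be an unknown function on $\Omega$ with two known values $c^1,c^2$. The task is to determine $u$ from

$$F(u)=y, \tag{1}$$

where $F$ maps $D(F)\subset L_p(\Omega)$ into a Banach space $Y$. The right-hand side is known only through a measurement $y^\delta$ with

$$\|y^\delta-y\|_Y\le\delta. \tag{2}$$

In the *piecewise constant level set* (PCLS) approach one writes $u=P(\phi):=c^1+(c^2-c^1)\phi$ and requires $\mathcal K(\phi):=\phi(\phi-1)$ to vanish. Agnelli, De Cezaro and Leitão [2] regularize (1) by the problem

$$\begin{cases}\min\ \mathcal F_\alpha(\phi):=\|F(P(\phi))-y^\delta\|_Y^2+\alpha\mathcal R(\phi)\\ \text{s.t. }\ \mathcal K(\phi)=0,\end{cases} \tag{3}$$

with $\mathcal R$ as in (4) below, and treat the constraint with an augmented Lagrangian. Their main theorem [2, theorem 1] states that, for continuous $F$,

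(i) some multiplier supports an exact penalty representation;

(ii) there is no duality gap.

Their well-posedness, convergence and stability results [2, theorems 4–6] are built on it.

Our aim is a simpler proof. The theorem cannot be proved in full, because **assertion (i) is false as stated**. We prove (ii), convergence and stability with no added hypothesis, and we prove (i) for locally Lipschitz $F$.

### 1.1. Review of the existing analysis

Augmented Lagrangians were combined numerically with binary level sets in [14]. A duality analysis was begun in [9], continued in [2], and recently adapted to barcode decoding in [8].

The arguments in [2, 8] follow the framework of [16, chapter 11]. They introduce a dualizing parametrization, a perturbation function and a coupling function, and claim an abstract subgradient inequality. A theorem of [4] then gives (i), from which (ii) is deduced. The subgradient inequality is the step that fails in [2] (see remark 1). None of this apparatus is used here.

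### 1.2. Remarks on penalty and thresholding methods

The ideas we use have the following sources.

- Letting a penalty weight grow and passing to the limit by compactness is the classical exterior penalty argument [12].
- Convergence is obtained by comparison with an exact solution, as is usual for Tikhonov regularization [1, 11] and as is done in [2]. Our change is to keep the constraint term in the estimate.
- Exactness of the penalty $x(1-x)$ in finite-dimensional zero–one programming goes back to [13, 15]. Exact penalization of Lipschitz objectives is treated in [7, proposition 2.4.3].
- For the sharp Lagrangian, existence of multipliers is equivalent to exactness of the plain penalty function, and then every multiplier works [10, proposition 5]. This criterion does not decide whether a given problem has an exact penalty.
- Averaging over thresholds by the coarea formula is the device used in [6] and [5, theorem 2.2], for data terms that are linear in the binary unknown. This is the work closest to section 3.3, where a nonlinear data term also requires an estimate of the thresholding error.

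### 1.3. Main contributions

- Under the assumptions of [2], one short argument shows that (3) is solvable and that there is no duality gap (theorem 2).
- These assumptions do not imply an exact penalty representation, even if $F$ is locally Hölder continuous with a prescribed exponent below one (theorem 3).
- If $F$ is also locally Lipschitz, every multiplier supports such a representation (theorem 5).
- Under the assumptions of [2], one inequality gives convergence and stability (theorem 6). The result contains [2, theorems 5 and 6] and also covers explicit dual variables that need not be exact.

### 1.4. Outline

Section 2 fixes the setting and lists the textbook facts we use. All proofs are in section 3, and section 4 concludes.

## 2. The augmented Lagrangian for the PCLS problem

We write $\|\cdot\|_q$ for the norm of $L_q(\Omega)$, $\langle\cdot,\cdot\rangle$ for the inner product of $L_2(\Omega)$, and $|\cdot|_{BV}$ for the total variation in $\Omega$. The regularization term is

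$$\mathcal R(\phi):=\|\phi\|_4^4+\beta|P(\phi)|_{BV}=\|\phi\|_4^4+b\,|\phi|_{BV},\qquad b:=\beta|c^2-c^1|. \tag{4}$$

The data term is abbreviated by $G(\phi):=\|F(P(\phi))-y^\delta\|_Y^2$. For $\lambda\in L_2(\Omega)$ and $\mu\ge0$, the sharp augmented Lagrangian is

$$\mathcal L_\alpha(\phi;\lambda,\mu):=\mathcal F_\alpha(\phi)+\langle\lambda,\mathcal K(\phi)\rangle+\mu\|\mathcal K(\phi)\|_2 .$$

**Main assumptions.** The following hypotheses of [2] are in force throughout.

(A1) $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded Lipschitz domain.

(A2) $F:D(F)\subset L_p(\Omega)\to Y$ is continuous, where $1\le p<d/(d-1)$. In particular, $p<2$.

(A3) $\alpha,\beta>0$ and $c^1\ne c^2$.

(A4) Some $\hat\phi\in L_4(\Omega)\cap BV(\Omega)$ satisfies $\mathcal K(\hat\phi)=0$ and $F(P(\hat\phi))=y$.

As in [2], $\mathcal F_\alpha$ is defined on all of $L_4(\Omega)\cap BV(\Omega)$, so $P$ is understood to map this space into $D(F)$. Smaller domains are discussed in remark 3.

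**Definition 1.**

1. The *admissible* functions are the elements of $\mathcal A:=L_4(\Omega)\cap BV(\Omega)$.
2. An admissible $\phi$ is *feasible* if $\mathcal K(\phi)=0$, that is, if $\phi\in\{0,1\}$ a.e.
3. The primal value $M_{\rm p}$ is the infimum of $\mathcal F_\alpha$ over the feasible functions.
4. The dual function is $Q(\lambda,\mu):=\inf_{\phi\in\mathcal A}\mathcal L_\alpha(\phi;\lambda,\mu)$, and the dual value is $M_{\rm d}:=\sup_{\lambda,\mu}Q(\lambda,\mu)$.

Feasible functions exist by (A4), and $\mathcal L_\alpha=\mathcal F_\alpha$ on them. Hence

$$M_{\rm d}\le M_{\rm p}<\infty. \tag{5}$$

**Definition 2.** A pair $(\lambda,\mu)$ is *exact* if $Q(\lambda,\mu)=M_{\rm p}$ and the minimizers of $\mathcal L_\alpha(\cdot;\lambda,\mu)$ on $\mathcal A$ are precisely the solutions of (3). A multiplier $\lambda$ *supports an exact penalty representation* if $(\lambda,\mu)$ is exact for all sufficiently large $\mu$.

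This agrees with [2, definition 2], where $M_{\rm p}$ is written as $\theta(0)$.

We use three textbook facts. For the first two, see [3, chapter 3].

(F1) The embedding $BV(\Omega)\subset L_p(\Omega)$ is compact, and $|\cdot|_{BV}$ is lower semicontinuous under $L_1$-convergence.

(F2) (Coarea formula.) For $\phi\in BV(\Omega)$ one has $|\phi|_{BV}=\int_{\mathbb R}|\mathbf 1_{\{\phi>t\}}|_{BV}\,dt$.

(F3) Let $1<q<\infty$. If $f_k$ is bounded in $L_q(\Omega)$ and $f_k\to f$ a.e., then $f_k\rightharpoonup f$ in $L_q(\Omega)$. If also $\limsup\|f_k\|_q\le\|f\|_q$, the convergence is strong.

## 3. Convergence analysis

Sections 3.1 and 3.4 contain the complete proof of zero duality gap, convergence and stability. They do not depend on sections 3.2 and 3.3, which concern exactness.

### 3.1. Absence of a duality gap

**Lemma 1.**

*(i) Every sequence $\{\phi_k\}\subset\mathcal A$ on which $\mathcal R$ is bounded has a subsequence converging in $L_p(\Omega)$ and a.e. to some $\phi\in\mathcal A$. Along this subsequence,*

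$$F(P(\phi_k))\to F(P(\phi)),\qquad \mathcal K(\phi_k)\rightharpoonup\mathcal K(\phi)\ \text{ in }L_2(\Omega),$$

$$\|\phi\|_4\le\liminf\|\phi_k\|_4,\qquad |\phi|_{BV}\le\liminf|\phi_k|_{BV}.$$

*(ii) If $\mu\ge\|\lambda\|_2$, then $\mathcal L_\alpha(\cdot;\lambda,\mu)$ has $L_p$-compact sublevel sets and attains its minimum on $\mathcal A$.*

**Proof.** (i) The sequence is bounded in $L_4(\Omega)$ and in $BV(\Omega)$. Fact (F1) and Fatou's lemma give the subsequence and the two inequalities. The first limit follows from (A2). The second follows from (F3), since $\mathcal K(\phi_k)$ is bounded in $L_2(\Omega)$ and converges a.e. to $\mathcal K(\phi)$.

(ii) The map $z\mapsto\langle\lambda,z\rangle+\mu\|z\|_2$ is nonnegative and weakly lower semicontinuous. In particular, $\mathcal L_\alpha\ge\alpha\mathcal R$. By (i), any sequence in a sublevel set therefore has a subsequence with an $L_p$-limit $\phi\in\mathcal A$ such that $\mathcal L_\alpha(\phi;\lambda,\mu)\le\liminf\mathcal L_\alpha(\phi_k;\lambda,\mu)$. This proves compactness. Applied to a minimizing sequence, it gives a minimizer. □

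**Theorem 2 (Zero duality gap).** *Under (A1)–(A4), problem (3) has a solution and $M_{\rm p}=M_{\rm d}$.*

**Proof.** For $n\in\mathbb N$ let

$$E_n:=\{\phi\in\mathcal A:\ \mathcal F_\alpha(\phi)+n\|\mathcal K(\phi)\|_2\le M_{\rm d}\}.$$

These sets decrease with $n$ and are compact by lemma 1(ii). Each $E_n$ contains a minimizer of $\mathcal L_\alpha(\cdot;0,n)$, because $Q(0,n)\le M_{\rm d}$. Hence some $\bar\phi$ lies in all of them. This forces $\mathcal K(\bar\phi)=0$, and so $M_{\rm p}\le\mathcal F_\alpha(\bar\phi)\le M_{\rm d}$. By (5), both inequalities are equalities. □

This proves [2, theorems 1(ii) and 4(i)]. For any exact pair, the conclusions of [2, theorem 4(ii), (iii)] now follow from definition 2. The existence of an exact pair is a separate question.

### 3.2. Failure of exact penalty representation for continuous operators

**Theorem 3 (Counterexample).** *Let $\Omega,p,c^1,c^2$ be as in (A1)–(A3), and let $0<\gamma<1$. There is an operator $F:L_p(\Omega)\to\mathbb R$, Hölder continuous with exponent $\gamma$ on bounded sets and satisfying (A4) with $y=0$, with the following property. For all $\alpha,\beta>0$ and $\delta\ge0$, with the data $y^\delta=\delta$,*

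$$Q(\lambda,\mu)<M_{\rm p}\qquad\text{for every }\lambda\in L_2(\Omega),\ \mu\ge0.$$

*In particular, no pair is exact, and no minimizer of any $\mathcal L_\alpha(\cdot;\lambda,\mu)$ is feasible.*

**Proof.** Choose a shell $D=\{x:\rho<|x-x_0|<2\rho\}$ whose outer ball is compactly contained in $\Omega$. Let $\hat\phi:=\mathbf 1_{\Omega\setminus D}$. Since $P$ is an affine bijection of $L_p(\Omega)$, we may define $F$ by

$$F(P(\phi)):=\Delta(\phi)^\gamma-\|\phi-\hat\phi\|_1,\qquad \Delta(\phi):=\int_\Omega\operatorname{dist}(\phi(x),\{0,1\})\,dx .$$

The functional $\Delta$ is Lipschitz on $L_p(\Omega)$, so $F$ has the stated regularity. Moreover, $F(P(\hat\phi))=0$ and

$$G(\phi)=\big(\delta+\|\phi-\hat\phi\|_1-\Delta(\phi)^\gamma\big)^2 .$$

Let $\bar\phi$ be a solution of (3), which exists by theorem 2. Put $r:=\delta+\|\bar\phi-\hat\phi\|_1$, so that $G(\bar\phi)=r^2$.

We claim that $r>0$. Otherwise $\delta=0$ and $\bar\phi=\hat\phi$. Decrease the inner radius of $D$ so that $D$ gains a small volume $v\in(0,\alpha)$. For the resulting feasible function, $G$ equals $v^2$, the term $\|\cdot\|_4^4$ has dropped by $v$, and the total variation has decreased. Thus $\mathcal F_\alpha$ has dropped by at least $\alpha v-v^2>0$, contradicting minimality.

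For $0<s<1/2$, set $\phi_s:=s+(1-2s)\bar\phi$. This admissible function takes its values in $\{s,1-s\}$, and

$$|\phi_s-\bar\phi|=s,\qquad |\mathcal K(\phi_s)|\le s,\qquad \Delta(\phi_s)=|\Omega|s,\qquad \mathcal R(\phi_s)\le\mathcal R(\bar\phi)+|\Omega|s^4 .$$

For fixed $(\lambda,\mu)$ and $s\to0$, it follows that

$$\begin{aligned}\mathcal L_\alpha(\phi_s;\lambda,\mu)&\le\big(r-|\Omega|^\gamma s^\gamma+O(s)\big)^2+\alpha\mathcal R(\bar\phi)+O(s)\\ &=M_{\rm p}-2r|\Omega|^\gamma s^\gamma+o(s^\gamma).\end{aligned}$$

This is less than $M_{\rm p}$ for small $s$. The last assertion holds because $\mathcal L_\alpha\ge M_{\rm p}$ on feasible functions. □

**Remark 1.** Let $\theta(z):=\inf\{\mathcal F_\alpha(\phi):\phi\in\mathcal A,\ \mathcal K(\phi)=z\}$. Theorem 2 says that for each $\varepsilon>0$ some pair $(\lambda,\mu)$ satisfies

$$\theta(z)\ge\theta(0)-\langle\lambda,z\rangle-\mu\|z\|_2-\varepsilon\qquad\text{for all }z\in L_2(\Omega).$$

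The proof sketched in [2] claims this with $\varepsilon=0$, on the basis of semicontinuity and monotonicity properties. That claim is equivalent to $Q(\lambda,\mu)\ge M_{\rm p}$, which theorem 3 refutes. The passage to $\varepsilon=0$ also appears in the proof of [8, lemma 3]. The functionals in [8, 9] differ from the one studied here, and we make no claim about the statements of those papers.

### 3.3. Exact penalty representation for locally Lipschitz operators

The next lemma shows that the constraint controls the average error made by thresholding.

**Lemma 4.** *For $\phi\in\mathcal A$ and $0<t<1$, let $\chi_t:=\mathbf 1_{\{\phi>t\}}$. Then*

$$\int_0^1\|\chi_t-\phi\|_p\,dt\le C\,\|\mathcal K(\phi)\|_2,\qquad C:=\Big(2+\frac8{2-p}\Big)|\Omega|^{\frac1p-\frac12}.$$

**Proof.** Put $w:=|\phi|\,|\phi-1|$, $\kappa:=\|w\|_2$ and $\tau:=\min\{t,1-t\}$. If $\kappa=0$ then $\chi_t=\phi$, so assume $\kappa>0$. The larger factor of $w$ is at least $1/2$, whence $\operatorname{dist}(\phi,\{0,1\})\le2w$. We claim that, pointwise,

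$$|\chi_t-\phi|\le2w+\mathbf 1_{\{2w\ge\tau\}}.$$

This is clear where $\chi_t(x)$ is a point of $\{0,1\}$ nearest to $\phi(x)$. Elsewhere, either $t<\phi(x)<1/2$ or $1/2<\phi(x)\le t$. In both cases $|\chi_t(x)-\phi(x)|\le1$ and $\tau\le\operatorname{dist}(\phi(x),\{0,1\})\le2w(x)$, which proves the claim.

The inequalities of Hölder and Chebyshev now give

$$\|\chi_t-\phi\|_p\le2|\Omega|^{\frac1p-\frac12}\kappa+\min\{|\Omega|,(2\kappa/\tau)^2\}^{1/p}.$$

By symmetry about $t=1/2$ and the substitution $\tau=2\kappa s$, the integral of the last term over $t\in(0,1)$ is at most

$$4\kappa\int_0^\infty\min\{|\Omega|,s^{-2}\}^{1/p}\,ds=\frac{8\kappa}{2-p}\,|\Omega|^{\frac1p-\frac12},$$

where we used $p<2$. □

**Theorem 5 (Exact penalty).** *In addition to (A1)–(A4), let $F$ be locally Lipschitz with respect to the $L_p$-norm. Then, for given $\alpha$ and $y^\delta$, there is $\mu_0>0$ such that $(\lambda,\mu)$ is exact whenever $\mu>\mu_0+\|\lambda\|_2$. Thus every $\lambda\in L_2(\Omega)$ supports an exact penalty representation.*

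**Proof.** It suffices to find $\mu_0>0$ with

$$M_{\rm p}\le\mathcal F_\alpha(\phi)+\mu_0\|\mathcal K(\phi)\|_2\qquad\text{for all }\phi\in\mathcal A. \tag{6}$$

Indeed, for $\mu>\mu_0+\|\lambda\|_2$ this gives $\mathcal L_\alpha(\phi;\lambda,\mu)>M_{\rm p}$ at every infeasible $\phi$, while $\mathcal L_\alpha=\mathcal F_\alpha$ at the feasible ones.

Inequality (6) is trivial outside $S:=\{\phi\in\mathcal A:\alpha\mathcal R(\phi)\le M_{\rm p}\}$. By lemma 1(i), $S$ is compact in $L_p(\Omega)$. The locally Lipschitz function $G$ is therefore Lipschitz on $S$, say with constant $\ell$.

Fix $\phi\in S$. Every feasible $\chi$ satisfies

$$M_{\rm p}\le G(\phi)+\ell\|\chi-\phi\|_p+\alpha\mathcal R(\chi).$$

For $\chi\in S$ this follows from $M_{\rm p}\le\mathcal F_\alpha(\chi)$. For $\chi\notin S$ the last term alone exceeds $M_{\rm p}$.

By convexity, $\chi^4-\phi^4\le4\chi^3(\chi-\phi)\le4|\chi-\phi|$. With $\ell':=\ell+4\alpha|\Omega|^{1-1/p}$, we obtain

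$$M_{\rm p}\le\mathcal F_\alpha(\phi)+\ell'\|\chi-\phi\|_p+\alpha b\,\big(|\chi|_{BV}-|\phi|_{BV}\big).$$

By (F2), $\chi_t$ is feasible for a.e. $t\in(0,1)$ and $\int_0^1|\chi_t|_{BV}\,dt\le|\phi|_{BV}$. Take $\chi=\chi_t$ and integrate over $(0,1)$. Lemma 4 then gives (6) with $\mu_0=C\ell'$. □

Theorem 5 covers all bounded linear operators and all continuously Fréchet differentiable operators on $L_p(\Omega)$. By theorem 3, it fails if the Lipschitz condition is replaced by a Hölder condition with any exponent below one.

### 3.4. Convergence and stability

We return to operators that are merely continuous. Exact and noisy data are treated together by allowing $\delta_k=0$.

**Theorem 6 (Convergence and stability).** *Assume (A1)–(A4). Let $\alpha_k>0$ and $\delta_k\ge0$ satisfy $\alpha_k\to0$ and $\delta_k^2/\alpha_k\to0$, and let $\|y_k-y\|_Y\le\delta_k$. Write $\mathcal L_k$ for $\mathcal L_{\alpha_k}(\cdot;\lambda_k,\mu_k)$ with data $y_k$. Fix $\sigma>0$, and suppose that for each $k$ one of the following holds:*

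*(a) $(\lambda_k,\mu_k)$ is exact for the parameter $\alpha_k$ and the data $y_k$;*

*(b) $\mu_k\ge\|\lambda_k\|_2+\sigma$.*

*Then each $\mathcal L_k$ has a minimizer on $\mathcal A$. For any choice of minimizers $\phi_k$, every subsequence has a further subsequence that converges strongly in $L_4(\Omega)$. Its limit is a feasible solution of $F(P(\phi))=y$ and minimizes $\mathcal R$ among all such solutions.*

**Proof.** Minimizers exist by theorem 2 in case (a) and by lemma 1(ii) in case (b). In both cases

$$\langle\lambda_k,\mathcal K(\phi_k)\rangle+\mu_k\|\mathcal K(\phi_k)\|_2\ge\sigma\|\mathcal K(\phi_k)\|_2 .$$

In case (a) both sides vanish, and in case (b) this is the Cauchy–Schwarz inequality.

Let $\phi^*$ be any feasible solution of $F(P(\phi))=y$; there is one by (A4). From $\mathcal L_k(\phi_k)\le\mathcal L_k(\phi^*)$ we get

$$\|F(P(\phi_k))-y_k\|_Y^2+\sigma\|\mathcal K(\phi_k)\|_2+\alpha_k\mathcal R(\phi_k)\le\delta_k^2+\alpha_k\mathcal R(\phi^*).$$

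Consequently,

$$F(P(\phi_k))\to y,\qquad\|\mathcal K(\phi_k)\|_2\to0,\qquad\limsup\mathcal R(\phi_k)\le\mathcal R(\phi^*). \tag{7}$$

By lemma 1(i), any subsequence has a further subsequence converging in $L_p(\Omega)$ and a.e. to some $\bar\phi\in\mathcal A$. By that lemma and (7), $F(P(\bar\phi))=y$, $\mathcal K(\bar\phi)=0$ and $\mathcal R(\bar\phi)\le\mathcal R(\phi^*)$ for every $\phi^*$ as above.

Finally, take $\phi^*=\bar\phi$ in (7). Along the subsequence,

$$\limsup\|\phi_k\|_4^4\le\mathcal R(\bar\phi)-b\liminf|\phi_k|_{BV}\le\|\bar\phi\|_4^4,$$

so (F3) gives strong convergence in $L_4(\Omega)$. □

Since $\Omega$ is bounded, convergence in $L_4(\Omega)$ implies convergence in $L_q(\Omega)$ for all $1\le q\le4$. Hence case (a) contains [2, theorem 5], with $\delta_k=0$, and [2, theorem 6], with $\alpha_k=\alpha(\delta_k)$. Case (b) is always available, for instance with $\lambda_k=0$ and $\mu_k=1$. It yields a regularization method even for the operator of theorem 3.

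**Remark 2.** The a.e. convergence in lemma 1 cannot be replaced by weak convergence. The indicator functions of $\{x\in\Omega:\sin kx_1>0\}$ satisfy the constraint and converge weakly in $L_4(\Omega)$ to $1/2$. Thus the constraint set is not weakly closed, contrary to [2, lemma 2(iii)].

**Remark 3.** Suppose that $D(F)$ is a closed subset of $L_p(\Omega)$ that does not contain $P(\mathcal A)$, as happens with pointwise bounds on the parameter. Replace $\mathcal A$ by $\{\phi\in\mathcal A:P(\phi)\in D(F)\}$. The limit in lemma 1 stays in this set, so theorems 2 and 6 hold with the same proofs. So does theorem 5, provided $D(F)$ contains all $BV$ functions with values in $\{c^1,c^2\}$.

## 4. Conclusions

Under the assumptions of [2], compactness in $BV$ is enough for solvability, zero duality gap, convergence and stability. These assumptions do not guarantee an exact penalty representation. Local Lipschitz continuity of $F$ does, whereas local Hölder continuity with a smaller exponent does not.

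We have not verified the Lipschitz condition for the optical tomography operator considered in [2], and theorems 2 and 6 do not require it. The iterative algorithm and the numerical experiments of [2] are not examined here.

## References

[1] Acar R and Vogel C R 1994 Analysis of bounded variation penalty methods for ill-posed problems *Inverse Problems* **10** 1217–29

[2] Agnelli J P, De Cezaro A and Leitão A 2018 A regularization method based on level sets and augmented Lagrangian for parameter identification problems with piecewise constant solutions *Inverse Problems* **34** 125003

[3] Ambrosio L, Fusco N and Pallara D 2000 *Functions of Bounded Variation and Free Discontinuity Problems* (Oxford: Oxford University Press)

[4] Burachik R S, Iusem A N and Melo J G 2010 Duality and exact penalization for general augmented Lagrangians *J. Optim. Theory Appl.* **147** 125–40

[5] Burger M, Dong Y and Hintermüller M 2012 Exact relaxation for classes of minimization problems with binary constraints (arXiv:1210.7507)

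[6] Chan T F, Esedoḡlu S and Nikolova M 2006 Algorithms for finding global minimizers of image segmentation and denoising models *SIAM J. Appl. Math.* **66** 1632–48

[7] Clarke F H 1983 *Optimization and Nonsmooth Analysis* (New York: Wiley)

[8] De Cezaro A, Hafemann E and Leitão A 2026 A piecewise constant levelset approach for semi-blind deconvolution: application to barcode decoding (arXiv:2606.01156)

[9] De Cezaro A, Leitão A and Tai X C 2013 On piecewise constant level-set (PCLS) methods for the identification of discontinuous parameters in ill-posed problems *Inverse Problems* **29** 015003

[10] Dolgopolik M V 2018 Existence of augmented Lagrange multipliers: reduction to exact penalty functions and localization principle (arXiv:1802.03046)

[11] Engl H W, Hanke M and Neubauer A 1996 *Regularization of Inverse Problems* (Dordrecht: Kluwer)

[12] Fiacco A V and McCormick G P 1968 *Nonlinear Programming: Sequential Unconstrained Minimization Techniques* (New York: Wiley)

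[13] Giannessi F and Niccolucci F 1976 Connections between nonlinear and integer programming problems *Symposia Mathematica* vol 19 (London: Academic) pp 161–76

[14] Nielsen L K, Tai X C, Aanonsen S I and Espedal M 2007 A binary level set model for elliptic inverse problems with discontinuous coefficients *Int. J. Numer. Anal. Model.* **4** 74–99

[15] Raghavachari M 1969 On connections between zero-one integer programming and concave programming under linear constraints *Oper. Res.* **17** 680–4

[16] Rockafellar R T and Wets R J-B 1998 *Variational Analysis* (Berlin: Springer)
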